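\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{{\bf x}}
\newcommand{\err}{{\rm err}_N}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\title{Sharp log-Lipschitz thresholds for the mean field limit\\ of games with a major player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For games with one major and $N$ minor players, Cardaliaguet, Cirant and Porretta proved that the Nash system converges at rate $1/N$ to a classical solution of the master equations, provided the Hamiltonians and their gradients in the momentum are Lipschitz continuous. We find how far the condition on the gradients can be relaxed in the scale of moduli $s|\log s|^\theta$, with exponent $\theta_0$ for the major player and $\theta_1$ for the minor ones. Controls are bounded, the Hamiltonians may depend on time, and the master equations are assumed to have a smooth solution. Convergence holds for all such games if and only if $\Theta:=\max\{\theta_1,\frac23(\theta_0+\theta_1)\}\le 1$. For $0<\Theta<1$ the worst error in the class is $N^{-1}\exp(c(\log N)^\Theta)$, up to the value of $c$. In particular, with a major player, Osgood's condition is neither necessary nor sufficient for convergence.
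\end{abstract}

\section*{Introduction}

This note examines one of the hypotheses under which a game with a major player and $N$ minor players is described, for large $N$, by a mean field game (MFG): the Lipschitz dependence of the optimal controls on the gradients of the value functions.

MFGs with a major player go back to Huang \cite{H10}. Their Nash equilibria were defined by Carmona, Wang and Zhu \cite{CW17,CZ16}, and the corresponding master equations were written by Lasry and Lions \cite{LL18}. These equations are well posed in short time \cite{CCP2,MZZ}, and in long time under monotonicity when the noise of the major player is large \cite{DM,M26}. Cardaliaguet, Cirant and Porretta \cite{CCP} showed that a classical solution yields an equilibrium and is the limit of the $N$-player value functions, with an error of order $1/N$. They use the method of \cite{CDLL}. In the absence of a major player, that method has since been extended to quadratic Hamiltonians \cite{DLR} and to costs which are not smooth in the measure \cite{MZ}. As far as we know, the results of this kind for diffusions all require the gradient of the Hamiltonian to be at least locally Lipschitz. The compactness method \cite{La20,LLF}, developed without a major player, needs no such assumption, but it gives no rate and identifies the limit only as some weak equilibrium. It is also known that a nonsmooth Hamiltonian may produce several equilibria on every horizon \cite{BF}.

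Let us write down the two systems. For $\bx=(x_0,\dots,x_N)\in\R^{d_0}\times(\R^d)^N$, let $m^N_\bx$ be the empirical measure of $x_1,\dots,x_N$ and $m^{N,i}_\bx$ that of the same points without $x_i$. Put $H^{N,0}(p)=H^0(t,x_0,p,m^N_\bx)$ and, for $i\ge1$, $H^{N,i}(p)=H(t,x_i,x_0,p,m^{N,i}_\bx)$. The Nash system is, for $i=0,\dots,N$,
\be\label{Nash}
\left\{\begin{array}{l}
\displaystyle -\partial_tu^{i}-\sum_{j=0}^N\Delta_{x_j}u^{i}+H^{N,i}(D_{x_i}u^{i})+\sum_{j\ne i}D_{x_j}u^{i}\cdot D_pH^{N,j}(D_{x_j}u^{j})=0,\\[2mm]
u^{0}(T,\bx)=G^0(x_0,m^N_\bx),\qquad u^{i}(T,\bx)=G(x_i,x_0,m^{N,i}_\bx)\quad(i\ge1).
\end{array}\right.
\ee
Let $\mathcal AV=-\partial_tV-\Delta V-\int{\rm div}_yD_mV(\cdot,y)\,m(dy)$, where $\Delta$ acts on all the space variables of $V$. The master equations for $U^0(t,x_0,m)$ and $U(t,x,x_0,m)$ are
\be\label{Master}
\left\{\begin{array}{l}
\displaystyle \mathcal AU^0+H^0(t,x_0,D_{x_0}U^0,m)-\int D_mU^0(\cdot,y)\cdot\bar\alpha(t,y,x_0,m)\,m(dy)=0,\\[2mm]
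\displaystyle \mathcal AU+H(t,x,x_0,D_xU,m)-D_{x_0}U\cdot\bar\alpha^0-\int D_mU(\cdot,y)\cdot\bar\alpha(t,y,x_0,m)\,m(dy)=0,\\[2mm]
U^0(T,\cdot)=G^0,\qquad U(T,\cdot)=G,
\end{array}\right.
\ee
with the feedbacks $\bar\alpha^0=-D_pH^0(t,x_0,D_{x_0}U^0,m)$ and $\bar\alpha=-D_pH(t,x,x_0,D_xU,m)$.

Suppose that \eqref{Master} has a smooth solution, and that $D_pH^0$ and $D_pH$ are bounded, with moduli of continuity $s|\log s|^{\theta_0}$ and $s|\log s|^{\theta_1}$. The case treated in \cite{CCP} is $\theta_0=\theta_1=0$. We show that the limit is governed by
$$
\Theta=\max\Big\{\theta_1,\ \frac23(\theta_0+\theta_1)\Big\}.
$$
If $\Theta\le1$, all solutions of \eqref{Nash} converge to the solution of \eqref{Master}, with an explicit rate: see Theorem \ref{thm.upper}. If $\Theta>1$, there is a game in which none does, however short the remaining time: see Theorem \ref{thm.no}. For $0<\Theta<1$ the rate is optimal over the class, up to a constant in the exponential: see Theorem \ref{thm.rate}.

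Recall that $s|\log s|^\theta$ satisfies Osgood's condition exactly when $\theta\le1$. Without a major player this is the threshold that we find. With one it is not. Convergence holds for $(\theta_0,\theta_1)=(3/2,0)$, while it can fail for $\theta_0=\theta_1>3/4$, even if the data of the minor players do not depend on $m$.

The exponent can be explained as follows. Over a time $1/\lambda$, an error $\beta$ in the drift of the other players changes the gradient of a minor player by $\beta/\lambda$, because the others hardly react to his noise. It changes the gradient of the major player by $\beta/\sqrt\lambda$, because they all react to hers. If the best responses have slopes $K_0$ and $K_1$, the two feedback loops therefore have gains $K_1/\lambda$ and $K_0K_1/\lambda^{3/2}$. The estimate of \cite{CCP,CDLL} uses $\beta/\sqrt\lambda$ for every player. We improve it by subtracting from the error the effect of the expected excess displacement of the other players.

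Several ingredients are borrowed. That the average influence of a noisy player is small is the principle behind \cite{AS} and \cite{La20}. Gronwall arguments with a scale-dependent Lipschitz constant are classical (see \cite{Y}, and \cite{Ba} for backward equations). Counterexamples built from amplifications on shrinking time intervals are in the tradition of \cite{CDS,CL}.

\section{Notation and assumptions}

Derivatives in the measure variable are understood as in \cite{CCP,CDLL}. We use the Wasserstein distance ${\bf d}$ associated with the cost $|x-y|\wedge1$. Any two of the measures $m^N_\bx$, $m^{N,i}_\bx$ are then at distance at most $2/N$, which spares us the moment factor of \cite{CCP}.

For $\theta\ge0$ let $\omega_\theta(s)=s\log^\theta(e^{1+\theta}+1/s)$. This function is increasing, and $\omega_\theta(s)/s$ is nonincreasing. Distinguishing the cases $s\ge4^{-k}$ and $s<4^{-k}$, we get
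\be\label{mod}
\omega_\theta(s)\le C_\theta\,(k^\theta s+2^{-k})\qquad\forall s\ge0,\ k\ge1.
\ee

\noindent{\bf Assumption (H).} The maps $H^0$ and $H$ are continuous, and $C^1$ and convex in $p$. The maps $D_pH^0$ and $D_pH$ are bounded by a constant $\Lambda$. Uniformly in $t$, they have the moduli of continuity $\Lambda\omega_{\theta_0}$ and $\Lambda\omega_{\theta_1}$ respectively in the remaining variables.
\medskip

We call a solution $(U^0,U)$ of \eqref{Master} {\it smooth} if both functions and their derivatives up to order three are continuous and bounded, and if $D_{x_0}U^0$ and $D_xU$ are uniformly Lipschitz in $m$. Here $\partial_t$ counts as order two, while $D_m$ and the derivatives in the space variables, including those created by $D_m$, count as order one. This is one derivative more than in \cite{CCP}. As there, the existence of the solution is a hypothesis of the convergence theorem. We set
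$$
v^0(t,\bx)=U^0(t,x_0,m^N_\bx),\qquad v^i(t,\bx)=U(t,x_i,x_0,m^{N,i}_\bx),\qquad \err=\max_{0\le i\le N}|u^i-v^i|.
$$

A {\it solution} of \eqref{Nash} is bounded and continuous, of class $C^{1,2}$ for $t<T$, and has a bounded gradient. The bounds may depend on $N$, and we assume neither uniqueness nor symmetry.

For a family $(a^j)_{0\le j\le N}$ of vectors or matrices we write
$$
\av{a}^2=\frac1N\sum_{j=1}^N|a^j|^2,\qquad \|a\|^2=|a^0|^2+\av a^2 .
$$
Finally, if $m$ is the empirical measure of $n$ points, $x_j$ being one of them, then by \cite[Proposition 6.1.1]{CDLL}
\be\label{chain}
D_{x_j}V(m)=\frac1nD_mV(m,x_j),\quad \Delta_{x_j}V(m)=\frac1n{\rm div}_yD_mV(m,x_j)+\frac1{n^2}{\rm Tr}\,D^2_{mm}V(m,x_j,x_j).
\ee

\section{The mean field limit}

\begin{Theorem}\label{thm.upper}
Assume (H) with $\Theta\le1$, and let $(U^0,U)$ be a smooth solution of \eqref{Master}. There are constants $C,\gamma_*>0$ such that, for $N\ge C$, every solution of \eqref{Nash} satisfies
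$$
\sup_{t,\bx}\err(t,\bx)\le\left\{\begin{array}{ll}N^{-1}\exp\big(C(\log N)^\Theta\big)&\text{if }\Theta<1,\\[1mm] CN^{-\gamma_*}&\text{if }\Theta=1.\end{array}\right.
$$
The constants depend only on $T,d_0,d,\theta_0,\theta_1,\Lambda$ and the bounds on $(U^0,U)$.
\end{Theorem}

\begin{proof}
{\it Step 1: the error along the equilibrium.} We start as in \cite{CCP,CDLL}. Fix $(t_0,\bx)$ and let $\alpha^j=-D_pH^{N,j}(D_{x_j}u^j)$. The system
$$
dX^j_t=\alpha^j(t,{\bf X}_t)dt+\sqrt2\,dB^j_t,\qquad {\bf X}_{t_0}=\bx,
$$
has a bounded measurable drift, hence a strong solution \cite{V}. We work in the filtration $(\mathcal F_t)$ of the independent Brownian motions $B^j$, and put $\mathcal L=\partial_t+\sum_j(\Delta_{x_j}+\alpha^j\cdot D_{x_j})$.

Let $r^i$ be the left-hand side of the $i$-th equation in \eqref{Nash}, computed with $(v^j)$ in place of $(u^j)$. At the point $(t,{\bf X}_t)$ define
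$$
Y^i=u^i-v^i,\qquad Z^{i,j}=D_{x_j}(u^i-v^i),\qquad Z^i=(Z^{i,j})_j,\qquad q^i=Z^{i,i},
$$
$$
\beta^j=D_pH^{N,j}(D_{x_j}v^j)-D_pH^{N,j}(D_{x_j}u^j),\qquad f^{i,j}=D_{x_j}v^i .
$$
Subtracting the equations for $u^i$ and $v^i$ gives
$$
F^i:=-\mathcal L(u^i-v^i)=\sum_{j\ne i}f^{i,j}\cdot\beta^j-r^i-\big[H^{N,i}(D_{x_i}u^i)-H^{N,i}(D_{x_i}v^i)+\alpha^i\cdot q^i\big].
$$
Hence $Y^i_T=0$ and
\be\label{dY}
dY^i=-F^idt+\sqrt2\sum_jZ^{i,j}\cdot dB^j,\qquad \Big|F^i-\sum_{j\ne i}f^{i,j}\cdot\beta^j\Big|\le2\Lambda|q^i|+|r^i|.
\ee
We need the following bounds, which are checked after the end of the proof.

\begin{Lemma}\label{lem.v}
We have $|r^i|\le CN^{-1}(\log N)^{\theta_0+\theta_1}$. For $j\ne i$, the quantity $|f^{i,j}|+|D_\bx f^{i,j}|+|\mathcal Lf^{i,j}|$ is at most $C$ if $j=0$, and at most $C/N$ if $j\ge1$.
\end{Lemma}

Let $n$ be the largest integer with $2^{-n}\ge N^{-1}(\log N)^{\theta_0+\theta_1}$. For the major player, \eqref{dY} and the lemma give
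\be\label{F0}
|F^0|\le C\big(|q^0|+\av\beta+2^{-n}\big).
\ee

{\it Step 2: a corrector for the minor players.} For $j=0,\dots,N$ consider the expected excess displacement of player $j$,
$$
\Gamma^j_t=\E\Big[\int_t^T\beta^j_s\,ds\,\Big|\,\mathcal F_t\Big].
$$
By martingale representation, $d\Gamma^j=-\beta^jdt+\sqrt2\sum_l\gamma^{j,l}dB^l$ for a square integrable process $\gamma^j=(\gamma^{j,l})_l$. For $i\ge1$ set
$$
R^i=Y^i-\sum_{j\ne i}f^{i,j}\cdot\Gamma^j .
$$
Then $R^i_T=0$ and $dR^i=-\tilde F^idt+\sqrt2\sum_l\tilde Z^{i,l}\cdot dB^l$, where
\begin{align*}
\tilde F^i&=F^i-\sum_{j\ne i}f^{i,j}\cdot\beta^j+\sum_{j\ne i}\Big(\mathcal Lf^{i,j}\cdot\Gamma^j+2\sum_lD_{x_l}f^{i,j}:\gamma^{j,l}\Big),\\
\tilde Z^{i,i}&=q^i-\sum_{j\ne i}\Big((D_{x_i}f^{i,j})^\top\Gamma^j+(\gamma^{j,i})^\top f^{i,j}\Big).
\end{align*}
By \eqref{dY}, Lemma \ref{lem.v} and the Cauchy--Schwarz inequality,
\be\label{Fi}
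|\tilde F^i|\le C\big(|q^i|+\|\Gamma\|+\|\gamma\|+2^{-n}\big),\qquad |q^i|\le|\tilde Z^i|+C\big(\|\Gamma\|+\|\gamma^{\cdot,i}\|\big).
\ee
Note that $\beta$ has disappeared. Moreover $\sum_i\|\gamma^{\cdot,i}\|^2\le\|\gamma\|^2$, so that
\be\label{qav}
\av q^2\le C\big(\av{\tilde Z}^2+\|\Gamma\|^2+N^{-1}\|\gamma\|^2\big).
\ee

{\it Step 3: an energy inequality at the scale $2^{-k}$.} Fix $1\le k\le n$ and put $K_0=k^{\theta_0}$, $K_1=k^{\theta_1}$, $\lambda=k^\Theta$. Then
\be\label{gains}
K_1\le\lambda\le N,\qquad K_0K_1\le\lambda^{3/2},
\ee
and, by (H) and \eqref{mod},
\be\label{beta}
|\beta^0|\le C(K_0|q^0|+2^{-k}),\qquad \av\beta\le C(K_1\av q+2^{-k}).
\ee
Define the functions of time
\begin{align*}
\mathcal E_k&=\E\big[\lambda^2K_1^{-2}|Y^0|^2+\lambda\av R^2+\|\Gamma\|^2\big],\\
\mathcal D_k&=\E\big[\lambda^2K_1^{-2}|Z^0|^2+\lambda\av{\tilde Z}^2+\|\gamma\|^2\big],\\
\mathcal S_k&=\E\big[\lambda^2K_1^{-2}|F^0|^2+\lambda\av{\tilde F}^2+\|\beta\|^2\big].
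\end{align*}
It\^o's formula gives $-\mathcal E_k'+2\mathcal D_k\le2(\mathcal E_k\mathcal S_k)^{1/2}$ for a.e. $t$. Let $\mathcal M=\mathcal D_k+\lambda(\mathcal E_k+4^{-k})$. Since $\lambda\le N$, \eqref{qav} gives $\E\av q^2\le C\mathcal M/\lambda$. Then \eqref{gains} and \eqref{beta} yield
$$
\E\av\beta^2\le\frac{\lambda^2}{K_1^2}\E\av\beta^2\le C\lambda\mathcal M,\qquad
\E|\beta^0|^2\le C\Big(\frac{K_0^2K_1^2}{\lambda^2}\mathcal D_k+4^{-k}\Big)\le C\lambda\mathcal M .
$$
From \eqref{F0} and \eqref{Fi} we get $\lambda^2K_1^{-2}\E|F^0|^2\le C\lambda\mathcal M$ and $\E\av{\tilde F}^2\le C\mathcal M$. Altogether $\mathcal S_k\le C\lambda\mathcal M$, and Young's inequality leads to
\be\label{energy}
-\mathcal E_k'+\mathcal D_k\le Ck^\Theta(\mathcal E_k+4^{-k}).
\ee

{\it Step 4: passing through the scales.} By \eqref{energy} there is $c>0$ with the following property. If $\mathcal E_l(t)\le4^{-l}$, then on $[t-cl^{-\Theta},t]\cap[t_0,T]$ we have $\mathcal E_l\le4^{-(l-1)}$, and the integral of $\mathcal D_l$ over this interval is at most $C4^{-l}$. The weights in $\mathcal E_l$ are nondecreasing in $l$, so $\mathcal E_{l-1}\le\mathcal E_l$ and we may iterate, starting from $\mathcal E_n(T)=0$. Therefore, if $k\ge1$ satisfies
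\be\label{kchoice}
c\sum_{l=k+1}^nl^{-\Theta}\ge T,
\ee
then
$$
\sup_{t_0\le t\le T}\E\big[|Y^0_t|^2+\|\Gamma_t\|^2\big]+\E\int_{t_0}^T\|\gamma_t\|^2dt\le C4^{-k}.
$$
For a fixed $i\ge1$, \eqref{Fi} gives $|\tilde F^i|\le C(|\tilde Z^i|+\|\Gamma\|+\|\gamma\|+2^{-n})$. It\^o's formula for $|R^i|^2$ and Gronwall's lemma then give $|R^i_{t_0}|^2\le C4^{-k}$. As $|Y^i|\le|R^i|+C\|\Gamma\|$, we obtain $\err(t_0,\bx)\le C2^{-k}$.

For large $N$, \eqref{kchoice} holds with $k=n-\lceil Tn^\Theta/c\rceil$ when $\Theta<1$, and with $k=\lfloor\frac12e^{-T/c}n\rfloor$ when $\Theta=1$. This gives the two bounds. The factor $(\log N)^{\theta_0+\theta_1}$ is absorbed if $\Theta>0$ and equals $1$ if $\Theta=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.v}]
As in \cite[Lemma 3.2]{CCP}, we use \eqref{chain} and subtract \eqref{Master}. For $i\ge1$, with the derivatives of $U$ taken at $(t,x_i,x_0,m^{N,i}_\bx)$ and the arguments $t,x_0$ omitted,
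\begin{align*}
r^i={}&-\frac1{(N-1)^2}\sum_{j\ne0,i}{\rm Tr}\,D^2_{mm}U(x_j,x_j)+D_{x_0}U\cdot\big(\bar\alpha^0(m^{N,i}_\bx)-\bar\alpha^0(m^N_\bx)\big)\\
&+\frac1{N-1}\sum_{j\ne0,i}D_mU(x_j)\cdot\big(\bar\alpha(x_j,m^{N,i}_\bx)-\bar\alpha(x_j,m^{N,j}_\bx)\big).
\end{align*}
For $r^0$, delete the middle term and replace $U$, $N-1$, $m^{N,i}_\bx$ by $U^0$, $N$, $m^N_\bx$. The feedbacks have the moduli $C\omega_{\theta_0}$ and $C\omega_{\theta_1}$ in $m$, and the measures are at distance at most $2/N$. The first claim follows.

Next, $f^{i,0}=D_{x_0}U(t,x_i,x_0,m^{N,i}_\bx)$. By \eqref{chain}, its time derivative and its first and second derivatives in $x_0$ or $x_i$ are bounded, while those in any other $x_l$ are $O(1/N)$. Since the $\alpha^l$ are bounded, the claim for $j=0$ follows. For $j\ge1$ we argue in the same way with $(N-1)f^{i,j}=D_mU(t,x_i,x_0,m^{N,i}_\bx,x_j)$ and $Nf^{0,j}=D_mU^0(t,x_0,m^N_\bx,x_j)$, where $x_j$ is one more distinguished variable.
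\end{proof}

\section{Optimality of the exponent}

In this section $d_0=1$, $d=2$, and $T>0$ is arbitrary.

\begin{Theorem}\label{thm.no}
Let $\Theta>1$. There are data satisfying (H), a smooth solution of \eqref{Master}, and times $t_k\uparrow T$ such that \eqref{Nash} has a solution for every $N$ and, for any choice of these solutions,
$$
\liminf_{N\to\infty}\err(t_k,{\bf 0})>0\qquad\text{for every }k.
$$
If $\theta_0+\theta_1>3/2$, one can take $H$ and $G$ independent of $m$. If $\theta_1>1$, one can instead take them independent of $x_0$.
\end{Theorem}

\begin{Theorem}\label{thm.rate}
Let $0<\Theta\le1$. There are $\Lambda,c>0$ and a pair $(U^0,U)$ with the following property. For each large $N$ there are data satisfying (H) with constant $\Lambda$, for which $(U^0,U)$ is a smooth solution of \eqref{Master}, the system \eqref{Nash} has a solution, and every such solution satisfies
$$
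\sup_t\err(t,{\bf 0})\ge N^{-1}\exp\big(c(\log N)^\Theta\big).
$$
\end{Theorem}

In both theorems the Hamiltonians are globally Lipschitz in $(x,x_0,p,m)$. For $t<T$ they are $C^\infty$, with a positive definite Hessian in $p$. Their gradients in $p$ are H\"older continuous of every order less than one, so no H\"older condition can replace (H). The dependence on time changes nothing in the proof of \cite{CCP}, but our construction does use it. We make no claim about autonomous Hamiltonians, nor about Hamiltonians whose convexity is uniform in time.

\subsection{Construction of the games}

We build one game for each feedback loop. In Game I the major player is {\it sensitive}, meaning that her Hamiltonian contains steep switches. In Game II the minor players are the sensitive ones. Set
$$
(\mu,\theta,N')=\big(\tfrac23(\theta_0+\theta_1),\,\theta_0,\,N\big)\ \text{ in Game I},\qquad(\mu,\theta,N')=(\theta_1,\,\theta_1,\,N-1)\ \text{ in Game II},
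$$
and assume $\mu>0$. We use the backward time $\tau=T-t$, and write $x=(x',x'')$, $p=(p',p'')$ in $\R^2$.

Fix smooth functions on $\R$ as follows.
\begin{itemize}
\item $h$ equals $p^2/2$ on $[-1,1]$, $h''>0$, and $h',h''$ are bounded.
\item $\chi$ is convex, vanishes on $(-\infty,0]$, and equals $p-1/2$ on $[1,\infty)$.
\item $g$ has compact support and equals $1+y$ on $[-1,1]$.
\item $\zeta,\phi,\tilde\phi$ take values in $[0,1]$. The function $\zeta$ is supported in $(-1,1)$ and equals $1$ on $[-\frac14,\frac14]$. The functions $\phi\not\equiv0$ and $\tilde\phi$ are supported in $(0,\frac12)$, and $\tilde\phi=1$ on the support of $\phi$.
\end{itemize}
Let $S_r=e^{r\partial^2}$ be the heat semigroup on $\R$ and $\mathcal G_r$ its kernel. Fix $T_*\le\min\{T/2,1/8\}$ so small that, for $r\le T_*$,
\be\label{Tstar}
S_rg'\ge\tfrac12\text{ on }[-1,1],\quad S_r\zeta\ge\tfrac12\text{ on }[-\tfrac14,\tfrac14],\quad S_rg(0)\ge\tfrac12,\quad\int_{|y|>1/8}\mathcal G_r\le\tfrac14 .
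\ee

{\it The time steps.} Let $M,A\ge2$ be constants, chosen in the proof of Lemma \ref{lem.cascade} in terms of $\phi$ only. Put $s_k=M^{-k}$ and $\ell_k=k^{-\mu/2}$. We use consecutive intervals $I_k=[T_{k+1},T_k]$ of backward time, of length $\ell_k^2$, for $k_0\le k\le k_1$.
\begin{itemize}
\item[(a)] If $\mu>1$, take $k_1=\infty$, $T_k=\sum_{l\ge k}\ell_l^2$, and $k_0$ large but independent of $N$.
\item[(b)] If $\mu\le1$, define $k_1$ by $2s_{k_1}\le1/N'<2s_{k_1-1}$. Take $T_{k_1+1}=T/2$ and $k_0=k_1-\lfloor T_*k_1^\mu/4\rfloor$.
\end{itemize}
In case (b), $k_0\to\infty$ with $N$. So in both cases we may assume that $k_0$ is as large as needed, that the total length of the $I_k$ is at most $T_*$, and that $\ell_k\le2\ell_{k+1}$. Constants $C$ below do not depend on $k$, $k_0$ or $N$.

{\it The switches.} In Game I let $\zeta_k(y)=\phi((-1)^ky/\ell_k-1)$, and choose signs $e_k=\pm1$ with $e_k=(-1)^{k+1}e_{k+1}$, normalized by $e_{k_1}=1$ in case (b). In Game II let $\zeta_k=\zeta$ and $e_k=1$. For $\tau\in I_k$ define
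$$
\bar b(\tau)=Ak^\theta s_k\,\phi\Big(\frac{\tau-T_{k+1}}{\ell_k^2}\Big),\qquad b(\tau,y)=e_k\bar b(\tau)\zeta_k(y),\qquad\nu(\tau)=k^{\theta_1}\phi\Big(\frac{T_k-\tau}{\ell_k^2}\Big),
$$
$$
\Sigma(\tau,y,\pi)=\bar b(\tau)\Big[\zeta_k(y)\,s_k\chi\Big(\frac{e_k\pi}{s_k}\Big)+(1-\zeta_k(y))\chi(e_k\pi-1)\Big],\qquad
\mathcal K(\tau,\pi)=\nu(\tau)\,s_k\,h\Big(\frac\pi{\sqrt{s_k}}\Big).
$$
All these functions are zero for the other values of $\tau$. Note that $\bar b$ is supported in the first half of each $I_k$ and $\nu$ in the second half. The last term in $\Sigma$ only serves to make $\Sigma$ globally Lipschitz in $y$. The main property of $\Sigma$ is that it saturates: if $\tau\in I_k$, $|\pi|\le1$, and either $b(\tau,y)=0$ or $e_k\pi\ge s_k$, then
\be\label{sat}
\partial_\pi\Sigma=b,\qquad\Sigma=b\pi-\tfrac12|b|s_k .
\ee

{\it The source of order $1/N$.} In case (a), let $\rho(\tau)=e_k\sqrt{s_k}\,\tilde\phi((\tau-T_{k+1})/\ell_k^2)$ on $I_k$ and $\rho=0$ elsewhere. This function is $C^\infty$ on $[0,T]$, because $s_k$ decays exponentially. In case (b), let $\rho$ be a fixed smooth function with $\rho(0)=0$ and $\rho=1$ on $[T/2,T]$. Put
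$$
\kappa(\tau,y)=\tfrac12(\partial_\tau-\partial_y^2)\big(\rho(\tau)g(y)\big),\qquad Q(m)=\iint\cos(x''-\tilde x'')\,m(dx)\,m(d\tilde x).
$$
If $m$ is the empirical measure of $N'$ points, then
\be\label{Q}
\sum_j\Delta_{x_j}Q(m)=-2Q(m)+\frac2{N'}=\int{\rm div}_yD_mQ(m,y)\,m(dy)+\frac2{N'} .
\ee

{\it The data.} In Game I take
$$
U^0=\int\sin\tilde x'\,m(d\tilde x)+\kappa(\tau,x_0)Q(m),\qquad U=g(x_0)\sin x',\qquad(\mathcal H^0,\mathcal H^1)=(\Sigma,\mathcal K).
$$
In Game II take
$$
U^0=0,\qquad U=-g(x')\int g(\tilde x')\,m(d\tilde x)+\kappa(\tau,x')Q(m),\qquad(\mathcal H^0,\mathcal H^1)=(0,\Sigma).
$$
Let $\epsilon:[0,T]\to[0,1]$ be Lipschitz, smooth and positive for $\tau>0$, with $\epsilon\le\exp(-2^k)$ on $[0,T_k]$ for all $k_0\le k\le k_1$. Define $G^0=U^0|_{t=T}$, $G=U|_{t=T}$ and
\begin{align*}
H^0&=\mathcal H^0(\tau,x_0,p-\partial_{x_0}U^0)+\epsilon(\tau)h(p-\partial_{x_0}U^0)-\mathcal AU^0,\\
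H&=\mathcal H^1(\tau,x',p'-\partial_{x'}U)+\epsilon(\tau)h(p'-\partial_{x'}U)+h(p'')-\mathcal AU .
\end{align*}
The functions $\Sigma$, $\mathcal K$, $h$ and their first derivatives in the momentum vanish at $0$. Hence $(U^0,U)$ is a smooth solution of \eqref{Master}, with $\bar\alpha^0=\bar\alpha=0$.

On $I_k$, a change of size $s$ in $(y,\pi)$ changes $\partial_\pi\Sigma$ by at most $C(s+k^\theta\min\{s,s_k\})$, and $\partial_\pi\mathcal K$ by at most $Ck^{\theta_1}\min\{s,\sqrt{s_k}\}$. These quantities are bounded by $C\omega_\theta(s)$ and $C\omega_{\theta_1}(s)$. So (H) holds with $\Lambda$ independent of $N$. The other properties of the Hamiltonians listed above are read off the formulas.

For fixed $N$, \eqref{Nash} is a semilinear heat system with smooth bounded terminal data. Its nonlinearity is locally H\"older continuous and grows at most linearly in the gradient. A solution is obtained in the usual way: regularize the nonlinearity, bound the gradient by Duhamel's formula, and pass to the limit with the interior Schauder estimates.

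\subsection{Proof of Theorems \ref{thm.no} and \ref{thm.rate}}

We compare $(u^i)$ with the costs $(w^i)$ which result when the sensitive players use the drift $-b$. In Game I, let $a(\tau,z,y)$ solve
\be\label{eqa}
\partial_\tau a-\Delta a+\mathcal K(\tau,\partial_za)+b(\tau,y)(\sin z+\partial_ya)=0,\qquad a|_{\tau=0}=0,
\ee
and put $V=\partial_\pi\mathcal K(\tau,\partial_za)$, $W=\cos z$. In Game II put $V=b(\tau,z)$, $W=-g(y)$. In both games let $\psi(\tau,z,y)$ solve
\be\label{eqpsi}
\partial_\tau\psi-\Delta\psi+b(\tau,y)\partial_y\psi+V(W+\partial_z\psi)=\tfrac12|b(\tau,y)|s_k-\frac{\rho(\tau)}{N'}b(\tau,y),\qquad\psi|_{\tau=0}=0,
\ee
where $k$ is such that $\tau\in I_k$. Both equations are posed for $(z,y)\in\R^2$. They are uniformly Lipschitz in the gradient of the unknown, with H\"older coefficients. So they have classical solutions, bounded together with their gradients uniformly in $N$.

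Write $y_0=x_0$, and $y_i=x_i'$ for $i\ge1$. For a sensitive player $i$ set
$$
w^i=v^i+\frac1{N'}\Big[\rho(\tau)g(y_i)+\sum_{j\ne0,i}\psi(\tau,y_j,y_i)\Big],\qquad\pi^i=\partial_{y_i}(w^i-v^i).
$$
For the other players set $w^i=v^i+a(\tau,y_i,y_0)$ in Game I and $w^0=0$ in Game II. Call $\bx$ {\it good} if at least half of the minor players satisfy $|y_j|\le1/4$, and let $t_k=T-T_k$. The first lemma says that each pulse of $b$ turns on the next switch, which is $M$ times larger.

\begin{Lemma}\label{lem.cascade}
One can choose $M$ and $A$ so that the following holds when $k_0$ and $N$ are large.
\begin{itemize}
\item[(i)] Let $\bx$ be good, $\tau\in I_k$ and $i$ sensitive. Then $|\pi^i|\le1$. If $b(\tau,y_i)\ne0$, then $e_k\pi^i\ge s_k$, and in case (a) even $e_k\pi^i\ge s_k+\sqrt{s_k}/N$.
\item[(ii)] $|\psi(T_k,0,0)|\ge s_k\ell_k$.
\end{itemize}
\end{Lemma}

\begin{Lemma}\label{lem.stab}
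Under the same conditions, every solution of \eqref{Nash} satisfies
$$\|(u-w)(t_k,{\bf 0})\|\le C(s_k^2+e^{-N/32}).$$
\end{Lemma}

We first deduce the theorems. For every sensitive $i$ we have $(w^i-v^i)(t_k,{\bf 0})=\psi(T_k,0,0)+\rho(T_k)/N'$. For at least one sensitive $i$ we have $|u^i-w^i|\le\|u-w\|$ at that point. Therefore
$$
\err(t_k,{\bf 0})\ge s_k\ell_k-Cs_k^2-\frac CN\ge\frac12s_k\ell_k-\frac CN\qquad(k_0\le k\le k_1).
$$
If $\Theta>1$, at least one of the games has $\mu>1$. We are then in case (a), where the data do not depend on $N$, and Theorem \ref{thm.no} follows. If $0<\Theta\le1$, take the game with $\mu=\Theta$, and $k=k_0$. Since $k_1\sim\log N/\log M$ and
$$
s_{k_0}\ge\frac1{2MN}\,M^{\lfloor T_*k_1^\Theta/4\rfloor},\qquad\ell_{k_0}\ge k_1^{-1/2},
$$
we obtain Theorem \ref{thm.rate}.\qed

\begin{proof}[Proof of Lemma \ref{lem.cascade}]
{\it Linearization.} Write $f=\tilde O(s^\delta)$ if $|f|\le Ck^Cs_k^\delta$ on $[0,T_k]$ for every $k$. Since $s_k$ decays geometrically, it is enough to check this on each $I_k$. (In case (b), all the functions concerned vanish for $\tau\le T/2$.) We use the following consequence of Duhamel's formula: if $f$ and $Df$ are bounded, $f|_{\tau=0}=0$, and $|\partial_\tau f-\Delta f|\le C|Df|+\tilde O(s^\delta)$, then $f$ and $Df$ are $\tilde O(s^\delta)$.

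We have $b=\tilde O(s)$, and the right-hand side of \eqref{eqpsi} is $\tilde O(s^{3/2})$. In Game I, \eqref{eqa} gives $Da=\tilde O(s)$. So $|\partial_za|\le\sqrt{s_k}$ on $I_k$, whence $V=\nu\,\partial_za=\tilde O(s)$ and $\mathcal K(\tau,\partial_za)=\tilde O(s^2)$. It follows that $D(a-\bar a)=\tilde O(s^2)$, where
$$
\bar a=-\sin z\int_0^\tau e^{\sigma-\tau}\big(S_{\tau-\sigma}b(\sigma,\cdot)\big)(y)\,d\sigma .
$$
Put $\bar V=\nu\,\partial_z\bar a$ in Game I and $\bar V=V$ in Game II. Let $\bar\psi$ solve $\partial_\tau\bar\psi-\Delta\bar\psi=-\bar VW$ with zero initial condition. From \eqref{eqpsi} we get first $D\psi=\tilde O(s)$, and then that $\psi-\bar\psi$ and its gradient are $\tilde O(s^{3/2})$. Thus, once $M$ and $A$ are fixed and $k_0$, $N$ are large, $|\pi^i|\le1$ and
\be\label{lin}
|\psi-\bar\psi|+|\partial_y(\psi-\bar\psi)|\le s_k\ell_k\qquad\text{on }I_k .
\ee
We claim that, for $\bx$ good, $\tau\in I_k$ and $b(\tau,y_i)\ne0$,
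\be\label{claim}
\frac{e_k}{N'}\sum_{j\ne0,i}\partial_y\bar\psi(\tau,y_j,y_i)\ge\left\{\begin{array}{ll}4s_k&\text{if }k<k_1,\\0&\text{if }k=k_1,\end{array}\right.\qquad\text{and that}\quad|\bar\psi(T_k,0,0)|\ge2s_k\ell_k .
\ee
With \eqref{lin} this gives (ii). It also gives (i), because the remaining term of $\pi^i$ is $\rho/N'$. Indeed, in case (a) this term equals $e_k\sqrt{s_k}/N'$. In case (b) it equals $1/N'$, which is at least $2s_k$ if $k=k_1$ (where $e_k=1$) and at most $2s_k$ if $k<k_1$.

Below, $c_1$ denotes positive constants depending only on $\phi$.

{\it Proof of \eqref{claim} in Game II.} Here
$$
\bar\psi(\tau,z,y)=\int_0^\tau\bar b(\sigma)\,(S_{\tau-\sigma}\zeta)(z)\,(S_{\tau-\sigma}g)(y)\,d\sigma,\qquad\int_{I_l}\bar b=As_l\int\phi .
$$
By \eqref{Tstar}, every time $\sigma$ contributes a nonnegative amount to the sum in \eqref{claim} and to $\bar\psi(T_k,0,0)$. At least $N'/4$ of the indices $j\ne0,i$ satisfy $|y_j|\le1/4$. Hence $I_{k+1}$ contributes at least $c_1As_{k+1}$ to the first quantity, and $I_k$ contributes at least $c_1As_k$ to the second. It suffices to take $M=2$ and $A$ large.

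{\it Proof of \eqref{claim} in Game I.} Solving the equation for $\bar\psi$, we find $\bar\psi=\sum_l\psi_l$, with
$$
\psi_l(\tau,z,y)=\int_{I_l\cap[0,\tau]}\int_\R\Xi(\tau,\sigma,z)\,\mathcal G_{\tau-\sigma}(y-\eta)\,b(\sigma,\eta)\,d\eta\,d\sigma,
$$
$$
\Xi(\tau,\sigma,z)=\int_\sigma^\tau\nu(\xi)\,e^{\sigma-\xi}\,\frac{1+e^{-4(\tau-\xi)}\cos2z}2\,d\xi .
$$
Since $\ell_l^3=l^{-\theta_0-\theta_1}$, we have
\be\label{mass}
\int_{I_l}\int_\R|b|=A\,l^{-\theta_1}s_l\Big(\int\phi\Big)^2 .
\ee
For $\sigma\in I_l$ and $r=\tau-\sigma$ we have $0\le\Xi\le l^{\theta_1}r$. Also $r|\mathcal G_r'|\le1$ and $r\mathcal G_r\le\sqrt r$. Therefore
\be\label{old}
|\partial_y\psi_l|\le As_l,\qquad|\psi_l(T_k,\cdot)|\le As_l\,\ell_k\sqrt{l-k+1}\quad(l\ge k).
\ee

Let $\tau\in I_k$ and $b(\tau,y)\ne0$. Then $\tau$ lies in the first half of $I_k$, where $\nu=0$, so $\psi_l(\tau,\cdot)=0$ for $l\le k$. This settles the case $k=k_1$. If $k<k_1$, let $\sigma\in I_{k+1}$ and $b(\sigma,\eta)\ne0$. Then
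$$
\tfrac12\ell_{k+1}^2\le r\le3\ell_{k+1}^2,\qquad2\ell_{k+1}\le(-1)^{k+1}(\eta-y)\le5\ell_{k+1},
$$
and so $(-1)^{k+1}\mathcal G_r'(y-\eta)\ge c_1\ell_{k+1}^{-2}$. Moreover $[\sigma,\tau]$ contains the second half of $I_{k+1}$, so that $\Xi\ge c_1(k+1)^{\theta_1}\ell_{k+1}^2$ for $|z|\le1/4$. By \eqref{mass} and the choice of the signs, $e_k\partial_y\psi_{k+1}$ is nonnegative for all $z$, and at least $c_1As_{k+1}$ for $|z|\le1/4$. Using \eqref{old} for $l\ge k+2$, we see that the first quantity in \eqref{claim} is at least
$$
As_{k+1}\Big(\frac{c_1}2-\frac1{M-1}\Big).
$$
Similarly, at $(T_k,0,0)$ and for $(\sigma,\eta)$ in the support of the $k$-th pulse, $\Xi\ge c_1k^{\theta_1}\ell_k^2$ and $\mathcal G_r(\eta)\ge c_1/\ell_k$. With \eqref{mass} and \eqref{old} this gives
$$
|\bar\psi(T_k,0,0)|\ge As_k\ell_k\Big(c_1-\sum_{j\ge1}\sqrt{j+1}\,M^{-j}\Big).
$$
We obtain \eqref{claim} by choosing first $M$ and then $A$ large.
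\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.stab}]
We apply \eqref{dY} from the point $(t_k,{\bf 0})$, with $(w^i)$ in place of $(v^i)$ in the definitions of $r^i,Y^i,q^i,\beta^i,f^{i,j}$. This is legitimate, since the derivation of \eqref{dY} did not use the master equations and the $w^i$ satisfy the terminal conditions. Let ${\bf 1}_{\rm bad}$ be the indicator of the set where $\tau\in\bigcup_lI_l$ and $\bx$ is not good.

{\it The residuals.} We claim that
\be\label{res}
|r^i|\le C(\epsilon+{\bf 1}_{\rm bad}).
\ee
By \eqref{chain}, \eqref{Q} and the definition of $\kappa$, a sensitive player $i$ satisfies
$$
\Big(\partial_\tau-\sum_j\Delta_{x_j}\Big)w^i=\mathcal AU^{(i)}+\frac1{N'}\sum_{j\ne0,i}(\partial_\tau\psi-\Delta\psi)(\tau,y_j,y_i),
$$
where $U^{(i)}$ is $U^0$ or $U$, at the same arguments as in $v^i$. The term $\mathcal AU^{(i)}$ cancels the last term of the Hamiltonian. The controls associated with $(w^j)$ have no component in the direction $x''$.

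Discard the terms containing $\epsilon$, and suppose ${\bf 1}_{\rm bad}=0$. By Lemma \ref{lem.cascade}(i), \eqref{sat} applies at $(\tau,y_j,\pi^j)$ for each sensitive $j$. Since $g'=1$ on the support of $b$, the equation of a sensitive player $i$ is then exactly the average of \eqref{eqpsi} over the points $(y_j,y_i)$, $j\ne0,i$. The equation of any other player is \eqref{eqa} in Game I and is trivial in Game II. When ${\bf 1}_{\rm bad}=1$, the error made by using \eqref{sat} is bounded. This proves \eqref{res}.

On $\bigcup_lI_l$ the first component of the drift of a minor player is at most $1$ in absolute value, and the elapsed time is at most $T_*\le1/8$. So $|y_j|>1/4$ requires the first component of $\sqrt2(B^j_t-B^j_{t_k})$ to exceed $1/8$ in absolute value. These events are independent, with probability at most $1/4$ by \eqref{Tstar}. Hoeffding's inequality gives
\be\label{bad}
\E\big[{\bf 1}_{\rm bad}(t,{\bf X}_t)\big]\le e^{-N/8}.
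\ee

{\it The controls.} Let $\tau\in I_l$; in case (b) we treat $[0,T/2]$ as a part of $I_{k_1}$. Put
$$
L_l=l^\theta\min\{1,N\sqrt{s_l}\},\qquad\lambda_l=\min\{l,N\}^{\theta_1}.
$$
We claim that $|\beta^0|\le C(L_l|q^0|+{\bf 1}_{\rm bad})$ in Game I, and that $|\beta^j|\le C((1+L_l)|q^j|+{\bf 1}_{\rm bad})$ for $j\ge1$ in Game II. Indeed, the derivatives of $\epsilon h$ and of the last term of $\Sigma$ have Lipschitz constants at most $Cl^\theta s_l\le CL_l$. The derivative of the first term of $\Sigma$ has Lipschitz constant $Cl^\theta$. This is enough in case (b), where $N\sqrt{s_l}\ge1$. In case (a), this derivative is bounded by $Cl^\theta s_l$. At a good configuration, Lemma \ref{lem.cascade}(i) shows that it does not change unless $\pi^j$ moves by at least $\sqrt{s_l}/N$. This gives the bound $Cl^\theta N\sqrt{s_l}\,|q^j|$, and the claim follows.

In Game I we also have $\av\beta\le C(\lambda_l\av q+2^{-N})$. For $l\le N$ this is the Lipschitz bound of $D_pH$ on $I_l$, and for $l>N$ it follows from (H) and \eqref{mod}.

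{\it Conclusion.} We have $|f^{i,0}|\le C$, and $|f^{i,j}|\le C/N$ for $j\ne0,i$. In Game I, $f^{i,j}=0$ for distinct $i,j\ge1$. In Game II, $f^{i,0}=f^{0,j}=0$ for $i,j\ge1$. With $\delta=\epsilon+{\bf 1}_{\rm bad}+2^{-N}$, \eqref{dY} and \eqref{res} therefore give, in both games,
$$
|F^0|\le C\big(|q^0|+\lambda_l\av q+\delta\big),\qquad\av F\le C\big(L_l|q^0|+(1+L_l)\av q+\delta\big).
$$
By It\^o's formula and Young's inequality, $\mathcal E_l=\E[|Y^0|^2+\lambda_l^2\av Y^2]$ satisfies on $I_l$
$$
\frac{d\mathcal E_l}{d\tau}\le C(1+\lambda_l^2L_l^2)\,\mathcal E_l+C\lambda_l^2\,\E[\delta^2].
$$
The weights $\lambda_l$ are nondecreasing in $l$ and bounded for fixed $N$. So these inequalities can be chained from $\tau=0$, where $Y=0$. Finally, $\lambda_lL_l\le C\min\{l,\log N\}^{\theta+\theta_1}$. Gronwall's lemma, \eqref{bad} and the choice of $\epsilon$ give
$$
\|Y_{t_k}\|^2\le C\sup_{l\ge k}\ l^{2\theta_1}e^{Cl^{2(\theta+\theta_1)}-2^{l+1}}+CN^{2\theta_1}e^{C(\log N)^{2(\theta+\theta_1)}-N/8}\le C\big(s_k^4+e^{-N/16}\big).
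$$
\end{proof}

\end{document}
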